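\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Complexity of Rainbow Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rainbow differential privacy, datasets are the vertices of a graph and outputs are colors. Optimal differentially private (DP) mechanisms are known for two colors, and for homogeneous boundary conditions, where they are pullbacks along a morphism to a small graph. We determine how far this method can go, and show that nothing short of solving PSPACE goes further. For tasks described by a circuit, there is a threshold for the privacy parameter above which a pullback from a fixed finite graph solves the task and below which the design problem is PSPACE-complete. It follows that the best privacy parameter of a task is PSPACE-hard to approximate within any constant factor, even with constantly many colors and with arbitrarily large constant slack in accuracy. For extending prescribed output distributions with $k$ colors, the optimal approximation factor is exactly $2-2/k$. A closed form attains it, and for $k\ge3$ every smaller factor is PSPACE-hard.
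\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} asks that changing one record barely change the distribution of a released answer. The basic design problem is to meet a given accuracy requirement with the least privacy loss. General tools, such as the exponential mechanism \cite{MT} and smooth sensitivity \cite{NRS}, may need a hard optimization or counting step, and they need not be optimal. One may hope for a general tool of the same kind that is always close to optimal.

D'Oliveira, M\'edard and Sadeghi \cite{DMS} approached this problem by viewing a mechanism as a randomized coloring of the graph of datasets. For two colors, the optimal mechanism with given boundary values is an explicit function of distances to the boundary \cite{DMS,TESDM}. Zhou \emph{et al.} \cite{Rainbow} allowed more colors by giving each dataset a preference order, or rainbow. They showed that under homogeneous boundary conditions the optimal mechanism is a pullback from line graphs, and solved the line for three colors. Gu \emph{et al.} \cite{Gu} solved it for any number of colors, and showed that without homogeneity no single mechanism need dominate all others. For arbitrary prescribed values and any number of colors, the general result is the extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ}, which doubles $\eps$. These works leave open whether the binary theory has a counterpart, exact or approximate, for general tasks with more colors.

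We answer this question for tasks in which a Boolean circuit assigns an accuracy requirement to each dataset. There are three main results.

First, for all constants $0<\eps<\eps'$ it is PSPACE-complete to distinguish tasks that an $\eps$-DP mechanism solves with probability $0.99$ from tasks that no $(\eps',\delta)$-DP mechanism solves with probability $0.01$ (Theorem~\ref{thm:any}). The number of colors, the number of records and $\delta>0$ are constants. Hence no general tool built from NP or counting oracles is within a constant factor of optimal, unless PSPACE collapses to the counting hierarchy.

Second, for every finite menu of polyhedral requirements in the interior of the simplex there is a dichotomy (Theorem~\ref{thm:dich}). On one side of a threshold, tasks are solved by a pullback from one fixed graph, in the manner of \cite{DMS,Rainbow}. On the other side, the problem is PSPACE-complete.

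Third, we compute the optimal factor for extending prescribed distributions. If an $\eps$-DP extension with $k$ colors exists, then a closed form in the distances to the prescribed datasets gives a $(2-2/k)\eps$-DP extension (Theorem~\ref{thm:closed}). For $k\ge3$, each smaller factor is PSPACE-complete for all small $\eps$ (Theorem~\ref{thm:sharp}). So two colors cost nothing, three cost $4/3$, and the factor $2$ of \cite{BCSZ} is the limit for many colors.

Earlier hardness results for DP concern different questions. Lower bounds for particular tasks, such as generating synthetic data, rest on cryptographic assumptions \cite{DNRRV,UV}. Verifying that a \emph{given} program is private is $\mathrm{coNP}^{\#\mathrm P}$-complete without loops \cite{GNP} and PSPACE-complete with loops \cite{BGG}. In our problem the task has no loops and is trivial without privacy. As in those verification results, hardness is in the worst case over the input program.

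Our proof converts any finite example on which local propagation of constraints fails into a hardness result with the same gap. This pattern is modeled on Raghavendra's theorem for semidefinite programs \cite{Rag}, although the proof is different and assumes no conjecture. The main new step is a gap amplification on the $3$-regular tree (Theorem~\ref{thm:tree}).

\section{Setting}
There are $k\ge2$ colors. Let $\Delta$ be the simplex of distributions on $[k]=\{1,\dots,k\}$, and let $\Delta_\tau$ consist of those with all entries at least $\tau$. Two nonnegative vectors $p,p'$ are \emph{$\eps$-close} if $p\le e^\eps p'$ and $p'\le e^\eps p$ entrywise. Total variation distance is denoted by $\TV$.

\begin{definition}
A mechanism on a graph $(\mathcal D,\sim)$ is a map $\M:\mathcal D\to\Delta$. It is $(\eps,\delta)$-DP if $\M(d)(S)\le e^\eps\M(d')(S)+\delta$ for all $d\sim d'$ and $S\subseteq[k]$. It is $\eps$-DP if this holds with $\delta=0$, that is, if neighbors receive $\eps$-close distributions.
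\end{definition}

These conditions are convex in the pair $(\M(d),\M(d'))$. A \emph{morphism} $g$ of graphs sends neighbors to vertices that are adjacent or equal. If $\M$ is $\eps$-DP, so is the \emph{pullback} $\M\circ g$ \cite{DMS}.

Our hardness results hold on the usual graph of datasets $\Sigma^N$. A dataset has $N$ records from $\Sigma=\{0,1\}^m$, and neighbors differ in one record. The record length $m$ grows with the input.

\begin{definition}
Fix a finite family $\K$ of nonempty rational polytopes in $\Delta$, called \emph{targets}. A \emph{task} is a Boolean circuit computing a function $f:\Sigma^N\to\K$. A mechanism \emph{solves} it if $\M(d)\in f(d)$ for all $d$. For constants $0<\eps<\eps'$, the promise problem $\Gap_\K(\eps,\eps')$ is to accept tasks with an $\eps$-DP solution and reject tasks with no $\eps'$-DP solution.
\end{definition}

A target can prescribe a distribution, as a boundary condition does. It can also require a given probability for an initial segment of a rainbow. We use the word ``solves'' in the same way for any graph whose vertices carry targets.

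The next notion is arc consistency from constraint satisfaction \cite{FV}.

\begin{definition}
A family of nonempty sets $A_y\subseteq\Delta$, indexed by the vertices of a graph $Y$, is \emph{$\eps$-consistent} if, whenever $y\sim y'$, each point of $A_y$ is $\eps$-close to some point of $A_{y'}$.
\end{definition}

Taking convex hulls preserves consistency. On a tree, an $\eps$-consistent family contains an $\eps$-DP mechanism, obtained by choosing values outward from a root. On a graph with cycles it need not.

\section{From Interactive Proofs to Datasets}
We use $\mathrm{IP}=\PS$ \cite{LFKN,Shamir} in the following standard form. Every language in PSPACE has a public-coin interactive proof that accepts members with probability $1$ and non-members with probability at most $1/2$. Our first step rewrites such a proof as a system of inequalities in three variables each. Related reformulations appear in work on no-signaling proofs \cite{IKM}.

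\begin{lemma}\label{lem:base}
Let $L\in\PS$. To each word $w$ one can associate a set $U$ of strings of polynomial length, an involution $q\mapsto-q$ of $U$, a set $\mathcal R\subseteq U^3$ closed under permutations, and a number $\kappa\in(0,1)$ with $1/\kappa$ polynomially bounded. They are decidable or computable in polynomial time, and satisfy the following.
\begin{enumerate}
\item If $w\in L$, there is $T:U\to[-1,1]$ with $T(-q)=-T(q)$ and $T(q_1)+T(q_2)+T(q_3)\ge3\kappa$ on $\mathcal R$.
\item If $w\notin L$, there is a distribution $\nu$ on $\mathcal R$ whose three marginals equal one distribution $\pi$, and $\pi$ is invariant under $q\mapsto-q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an interactive proof for the complement of $L$. After inserting dummy messages, it has $n$ rounds, each consisting of a message of the prover followed by one fair coin. For a history $h$ of $|h|\ge1$ rounds, let $h^-$ be $h$ without its last round, and let $h^\flat$ be $h$ with its last coin flipped.

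The set $U$ consists of a symbol $0$, symbols $\pm[h]$ for $0<|h|<n$, and symbols $\langle h\rangle$ for $1\le|h|\le n$. Put $-0=0$ and $-\langle h\rangle=\langle h^\flat\rangle$, and read $[h]$ as $0$ when $|h|\in\{0,n\}$. The set $\mathcal R$ consists of the permutations of the triples
\begin{equation}\label{eq:triple}
\big([h^-],\ \langle h\rangle,\ -[h]\big),
\end{equation}
where $|h|\ge1$, and $h$ must be accepting if $|h|=n$. Let $\kappa=1/(6n)$.

Suppose $w\in L$. Let $V(h)$ be the largest acceptance probability attainable from $h$, and let $V_0(h)=V(h)-\frac12-\frac{|h|}{2n}$. Define $T(0)=0$, $T(\pm[h])=\pm V_0(h)$ for $0<|h|<n$, and $T(\langle h\rangle)=(V(h)-V(h^\flat))/2$. The function $V_0$ is at most $0$ on the empty history and equals $0$ on accepting histories. So the sum of $T$ over \eqref{eq:triple} is at least
\[
V(h^-)-\frac{V(h)+V(h^\flat)}2+\frac1{2n}\ \ge\ \frac1{2n}.
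\]

Suppose $w\notin L$. Let $h_0,\dots,h_n$ be the random histories of a deterministic prover who is always accepted. Choose $j\in[n]$ uniformly, and permute the triple of $h_j$ at random. The symbols $[h_{j-1}]$ and $[h_j]$ have the same law, because $[h_0]=[h_n]$. So do $\langle h_j\rangle$ and $-\langle h_j\rangle$, because the last coin is fair. Hence the common marginal is invariant under the involution.
\end{proof}

Let $\Gamma=\langle\mathsf a,\mathsf b,\mathsf c\mid\mathsf a^2=\mathsf b^2=\mathsf c^2=1\rangle$. Joining each $z\in\Gamma$ to $z\mathsf a$, $z\mathsf b$ and $z\mathsf c$ makes $\Gamma$ the $3$-regular tree. Write $B_r$ for the ball of radius $r$ around $1$. If $F$ is a distribution on $\Gamma$, then $Fs$ is the law of $zs$ for $z$ drawn from $F$.

\begin{definition}
A \emph{lettered graph} is a finite set $X$ with three symmetric relations $\sim_s$, for $s\in\{\mathsf a,\mathsf b,\mathsf c\}$. It is \emph{$\eta$-treelike} if there are distributions $F_x$ on $\Gamma$ such that $\TV(F_xs,F_{x'})\le\eta$ whenever $x\sim_sx'$. It is \emph{stationary} if there is a distribution $\mu$ on $X$ such that, for each $s$, some distribution on pairs $x\sim_sx'$ has both marginals $\mu$.
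\end{definition}

Being treelike is a quantitative relative of Yu's property A \cite{Yu}. The next theorem amplifies the small gap $\kappa$ into the difference between these two properties.

\begin{theorem}\label{thm:tree}
Let $L\in\PS$ and let $\eta>0$ be a constant. To each word $w$ one can associate a lettered graph $X$ on strings of polynomial length, with $X$ and its relations decidable in polynomial time. It is $\eta$-treelike if $w\in L$, and stationary if $w\notin L$.
\end{theorem}

\begin{proof}
Take the objects of Lemma~\ref{lem:base}. Let $\theta=\eta/2$, and let $r$ be the least positive integer with
\begin{equation}\label{eq:r}
(64r/\kappa^3+1)(4r+1)\,e^{-\theta r}\le1/2 .
\end{equation}
Put $J=2r$. Since $r=O(1+\log(1/\kappa))$, the ball $B_{J+1}$ has polynomial size. Let $\zeta$ be the power of $1/2$ with $\kappa/(8J)<\zeta\le\kappa/(4J)$. Let $\mathbb F$ be the smallest field of characteristic $2$ with at least $\max\{|B_{J+1}|,2/\zeta\}$ elements. Fix $\varsigma:\mathbb F\to\{0,\pm1\}$ that takes each of the values $\pm1$ on a fraction $\zeta/2$ of $\mathbb F$.

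\emph{Construction.} A \emph{decoration} of a finite subtree $A\subset\Gamma$ gives distinct tags $\chi_z\in\mathbb F$ to the vertices $z\in A$. It also gives a symbol $q_\omega(e)\in U$ to each edge $e$ meeting $A$, for every $\omega\in\mathbb F^2$. Put $\sigma_z(\omega)=\varsigma(\omega_1\chi_z+\omega_2)$. For all $z\in A$ and all $\omega$, we require the following of the three symbols around $z$.
\begin{itemize}
\item If $\sigma_z(\omega)=0$, they are equal.
\item Otherwise, after multiplication by $\sigma_z(\omega)$, they form a triple in $\mathcal R$.
\end{itemize}
Let $X$ be the set of decorations of $B_J$. Put $x\sim_sx'$ if some decoration of $B_J\cup sB_J$ restricts to $x$ on $B_J$ and to the translate of $x'$ on $sB_J$. These relations are symmetric and decidable in polynomial time.

\emph{The case $w\notin L$.} Decorate a subtree $A$ at random as follows. Choose distinct tags uniformly. Then treat each $\omega$ independently. Assign to a vertex $z$ the law of $(q,q,q)$ with $q$ drawn from $\pi$ if $\sigma_z(\omega)=0$. Otherwise assign to it the image of $\nu$ under multiplication by $\sigma_z(\omega)$. All marginals of all these laws equal $\pi$. So they glue along the tree into a Markov field, whose probability function is the product of the vertex laws divided by the product of $\pi$ over the edges inside $A$. This random decoration commutes with translation and with restriction to subtrees. Its laws on $B_J$ and on $B_J\cup sB_J$ show that $X$ is stationary.

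\emph{The case $w\in L$.} Fix a decoration. For uniform $\omega$, the variables $\sigma_z$ are pairwise independent, with mean $0$ and second moment $\zeta$. Define
\[
G(e,z)=\zeta^{-1}\,\E_\omega\big[T(q_\omega(e))\,\sigma_z(\omega)\big].
\]
We have three facts:
\begin{align}
&\textstyle\sum_{e\ni z}G(e,z)\ge3\kappa,\label{eq:G1}\\
&|G(e,z)-G(e',z)|\le2\zeta\quad\text{if $e,e'$ meet at $u\ne z$},\label{eq:G2}\\
&\textstyle\sum_zG(e,z)^2\le1/\zeta,\label{eq:G3}
\end{align}
where $u$ and $z$ are decorated vertices. Fact \eqref{eq:G1} follows from Lemma~\ref{lem:base}. For \eqref{eq:G2}, only those $\omega$ with $\sigma_u\sigma_z\ne0$ contribute to the difference, and they have probability $\zeta^2$. Fact \eqref{eq:G3} is Bessel's inequality for the orthonormal functions $\sigma_z/\sqrt\zeta$.

By \eqref{eq:G1}, some edge $e$ at $z$ has $G(e,z)\ge\kappa$. Call the first such edge, in the order $\mathsf a,\mathsf b,\mathsf c$, the \emph{arrow} of $z$. It depends only on the tag of $z$ and the symbols around $z$.

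Consider now a decoration $x$ of $B_J$. Call $z\ne1$ \emph{inward} if its arrow lies on the geodesic $[1,z]$. Fix an edge $e_0$ at $1$. By \eqref{eq:G2}, every inward $z$ has $G(e_0,z)\ge\kappa-2\zeta J\ge\kappa/2$. By \eqref{eq:G3}, the number of inward vertices is therefore at most $4/(\zeta\kappa^2)\le64r/\kappa^3$.

Define a height $H$ on the decorated vertices, up to an additive constant, by setting, for each edge $e=zz'$,
\[
H(z')-H(z)=\mathbf1[\text{$z'$ has arrow $e$}]-\mathbf1[\text{$z$ has arrow $e$}].
\]
Call $y\in B_J$ a \emph{peak} if it maximizes $H$ on $[1,y]$. For a peak $y$, let $z$ be the last inward vertex of $[1,y]$, or $z=1$ if there is none. The height cannot increase along $[z,y]$, so it is constant there, and no edge of $[z,y]$ is an arrow. The edges that are not arrows form a graph of maximum degree $2$. So there are at most $2J+1$ peaks for each $z$, and at most $(64r/\kappa^3+1)(4r+1)$ in total.

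Let $W(y)$ be the maximum of $e^{-\theta\dist(1,u)}-e^{-\theta r}$ over those $u\in B_r$ for which $y$ is a maximizer of $H$ on the ball $uB_r\subseteq B_J$. Put $W(y)=0$ if there is no such $u$. Such a ball contains $[1,y]$, so $W$ is supported on peaks. Taking $u=1$ gives $Z:=\sum_yW(y)\ge1-e^{-\theta r}\ge1/2$. Let $F_x$ be the law of $y^{-1}$ when $y$ is drawn from $W/Z$.

Let $x\sim_sx'$. In the common decoration, define $W'$ and $Z'$ in the same way with center $s$ in place of $1$. Then $F_{x'}$ is the law of $y^{-1}s$ when $y$ is drawn from $W'/Z'$. If $W(y)>0$, it is attained at some $u\in B_{r-1}\subseteq sB_r$. Hence
\[
W'(y)+e^{-\theta r}\ge e^{-\theta}\big(W(y)+e^{-\theta r}\big).
\]
Summing over the support of $W$ and using \eqref{eq:r}, we get $\sum_y(W(y)-W'(y))_+\le\theta(Z+\frac12)\le\eta Z$. By symmetry we may assume $Z\ge Z'$. Then
\[
\TV(F_xs,F_{x'})=\sum_y\Big(\frac{W(y)}Z-\frac{W'(y)}{Z'}\Big)_+\le\eta .\qedhere
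\]
\end{proof}

We now use $X$ to hide a fixed graph $Y$ among the datasets. In one case the datasets behave as if $Y$ had no cycles. In the other, every mechanism on them yields one on $Y$.

\begin{theorem}\label{thm:transfer}
Let $Y$ be a finite graph with an $\eps_0$-consistent family of convex sets $A_y\subseteq\Delta_\tau$, where $\tau>0$, and let $\eps>\eps_0$. For every sufficiently large constant $N$ and every $L\in\PS$, there is a polynomial-time map from words $w$ to circuits $\ell:\Sigma^N\to Y\cup\{*\}$ with the following properties.
\begin{enumerate}
\item If $w\in L$, there is an $\eps$-DP mechanism $\M:\Sigma^N\to\Delta_\tau$ with $\M(d)\in A_y$ whenever $\ell(d)=y$.
\item If $w\notin L$, there are distributions $\nu_y$ on $\ell^{-1}(y)$ such that, for every $(\eps',\delta)$-DP mechanism $\M$ on $\Sigma^N$, the mechanism $y\mapsto\E_{\nu_y}\M$ is $(\eps',\delta)$-DP on $Y$.
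\end{enumerate}
\end{theorem}

\begin{proof}
Choose an integer $R\ge1$ with $e^{\eps_0}(1+2/(R\tau))\le e^\eps$. Put $D=4R^2$ and $\rho=2D$.

We may assume that $Y$ has girth greater than $2\rho+2$. Indeed, let $E$ be its edge set, and consider the cover $Y\times\{0,1\}^E$ in which crossing $e$ flips bit $e$. This at least doubles the girth, and can be iterated. The sets $A_y$ lift to a cover. The conclusions for a cover give those for $Y$, by projecting $\ell$ and averaging the $\nu_y$ over each fiber.

Number the edges $1,\dots,|E|$, and let $N>\max\{|E|,\rho\}$. Give edge $e$ the palindromic word $\gamma_e=(\mathsf{ab})^e\mathsf c(\mathsf{ba})^e$. Each $\gamma_e$ is an involution. A nonempty product of them with distinct consecutive indices is nontrivial, since no letter $\mathsf c$ cancels. Take $X$ from Theorem~\ref{thm:tree} with $\eta=1/(D(4|E|+1))$. Call $(x,y),(x',y')\in X\times Y$ \emph{linked} if $e=yy'$ is an edge and some walk from $x$ to $x'$ spells $\gamma_e$.

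\emph{Construction.} A \emph{patch} on a subtree of $Y$ assigns a point $x_v\in X$ to each vertex $v$, and a walk spelling $\gamma_e$ between $x_v$ and $x_{v'}$ to each edge $e=vv'$. A patch \emph{at} $y$ is a patch on the ball of radius $\rho$ around $y$.

Each record has one field for every $S\subseteq[N]$ with $|S|\le\rho$. Let $\oplus_S(d)$ be the bitwise sum modulo $2$ of field $S$ over the records of $d$ \emph{outside} $S$. We say that $d$ \emph{encodes} a patch at $y$ if the following hold.
\begin{itemize}
\item The string $\oplus_\emptyset(d)$ describes $y$ and the patch.
\item For $S\ne\emptyset$, the string $\oplus_S(d)$ lists, in a canonical order, the pairs $(v,x_v)$ with $v$ in the component of $y$ in the subgraph with edge set $S\cap E$.
\end{itemize}
In this case $d$ is \emph{valid}, its \emph{core} is $(x_y,y)$, and $\ell(d)=y$. Otherwise $\ell(d)=*$. Fields of polynomial length suffice, and $\ell$ is computable in polynomial time. Since $N>\rho$, every patch at $y$ has encodings.

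Suppose two valid datasets differ exactly in a nonempty set $S$ of at most $\rho$ records. Then they have the same $\oplus_S$. Both cores appear in this list, so
\begin{equation}\label{eq:cores}
\text{their cores are joined by at most $|S|$ links.}
\end{equation}

\emph{The case $w\notin L$.} Since $X$ is stationary, composing its couplings gives, for each $e$, a random walk that spells $\gamma_e$ and has both endpoints distributed as $\mu$. Gluing these as a Markov field gives a random patch on each subtree of $Y$, consistently under restriction. Let $\nu_y$ be the law of a uniformly random encoding of a random patch at $y$.

Let $e=yy'$. The union of the two balls of radius $\rho$ is a tree. Draw a random patch on it, and let $d$ be a uniform encoding of its restriction at $y$. For $S\ni e$, the restrictions at $y$ and $y'$ require the same value of $\oplus_S$. For each $S\not\ni e$, add the difference of the two required values to field $S$ of record $e$. The result $d'$ is a uniform encoding of the restriction at $y'$, and $d\sim d'$. So $\nu_y$ and $\nu_{y'}$ have a coupling supported on neighbors. Averaging the DP inequalities over it proves the second claim.

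\emph{The case $w\in L$.} We build a mechanism for each small ball of $Y$ and mix them with slowly varying weights.

Fix $o\in Y$. The ball $Y_o$ of radius $D$ around $o$ is a tree, with the same distances as in $Y$. On valid datasets with $\ell(d)\in Y_o$, the map $\ell$ does not increase distances. This follows from \eqref{eq:cores} and from the fact that $Y_o$ has diameter at most $\rho$. Such a map extends to a morphism $g_o:\Sigma^N\to Y_o$, one dataset at a time: the constraints on each new value are pairwise intersecting balls in a tree, and these have a common vertex. By consistency, $Y_o$ carries an $\eps_0$-DP mechanism whose value at $y$ lies in $A_y$. Let $\M_o$ be its pullback along $g_o$.

For the weights, form the graph on $\Gamma\times Y$ that joins $(z,y)$ to $(z\gamma_e,y')$ for each edge $e=yy'$. By the choice of the $\gamma_e$, it is a forest. Choose a root in each component. For $(x,y)\in X\times Y$, define a distribution $P_{x,y}$ on $Y$ as follows. Draw $z$ from $F_x$ and $j$ uniformly from $\{0,\dots,D-1\}$. Take $j$ steps from $(z,y)$ toward the root, staying there if it is reached, and output the $Y$-coordinate. The output is within distance $D$ of $y$.

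If $(x,y)$ and $(x',y')$ are linked along $e$, then $\TV(F_x\gamma_e,F_{x'})\le1/D$. Of two adjacent forest vertices, one is the parent of the other, so the endpoints of their walks have laws within $1/D$. Hence
\begin{equation}\label{eq:P}
\TV(P_{x,y},P_{x',y'})\le2/D .
\end{equation}

For a dataset $d$ at distance $j$ from the valid datasets, put $\alpha(d)=\max\{0,1-j/R\}$. Let $Q_d$ be the mixture that gives weight $\alpha(d)$ to $P_{x,y}$, where $(x,y)$ is the core of a nearest valid dataset, and the remaining weight to one fixed vertex of $Y$. Let $d\sim d'$. Then $|\alpha(d)-\alpha(d')|\le1/R$. If both are positive, the two chosen valid datasets are at distance less than $2R$. By \eqref{eq:cores} and \eqref{eq:P}, in all cases $\TV(Q_d,Q_{d'})\le1/R+4R/D=2/R$.

Define $\M(d)=\sum_oQ_d(o)\M_o(d)\in\Delta_\tau$. For $d\sim d'$ and every color $v$,
\[
\M(d)_v\le e^{\eps_0}\big(\M(d')_v+2/R\big)\le e^\eps\M(d')_v .
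\]
If $\ell(d)=y$, then $y\in Y_o$ for every $o$ in the support of $Q_d$. So each such $\M_o(d)$ lies in $A_y$, and by convexity so does $\M(d)$.
\end{proof}

\section{Hardness of Rainbow Differential Privacy}
We first record the upper bound. It is a standard use of multiplicative weights \cite{AHK}.

\begin{lemma}\label{lem:upper}
If all targets lie in $\Delta_\tau$ with $\tau>0$, then $\Gap_\K(\eps,\eps')$ is in PSPACE.
\end{lemma}

\begin{proof}
Choose rationals $c>e^\eps$ and $\theta>0$ with $c+\theta/\tau\le e^{\eps'}$. Index constraints by triples $(d,d',v)$ with $d\sim d'$, and let the violation of a constraint be $\M(d)_v-c\M(d')_v\in[-c,1]$. Start with unit weights. In round $i$, let $\M_i$ minimize the weighted sum of violations among all maps that solve the task, private or not. Then multiply the weight of each constraint by $1+\iota\cdot(\text{its violation})$, for a small rational constant $\iota>0$. Accept if every minimum is at most $0$.

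A task with an $\eps$-DP solution is accepted. Conversely, suppose that all minima are at most $0$. After a number of rounds logarithmic in the number of constraints, the regret bound \cite{AHK} shows that the average of the $\M_i$ has all violations at most $\theta$. It is then an $\eps'$-DP solution.

The minimization separates over datasets. So $\M_i(d)$ can be taken to be the first optimal vertex of $f(d)$ for a linear objective, which is a sum of weights over the constraints involving $d$. Weights and their sums have polynomially many bits, and are computed recursively from the earlier $\M_j$. The recursion has polynomial depth, so it uses polynomial space.
\end{proof}

\begin{definition}
Consider all finite graphs with targets $K_y\in\K$ that have an $\eps$-consistent family $A_y\subseteq K_y$. For each, take the least $\eps'$ for which it has an $\eps'$-DP solution. The \emph{threshold} $\Phi_\K(\eps)$ is the supremum of these values.
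\end{definition}

\begin{theorem}\label{thm:dich}
Let all targets lie in $\Delta_\tau$ with $\tau>0$, let $\Delta_\tau\in\K$, and let $0<\eps<\eps'$.
\begin{enumerate}
\item Suppose $\eps'\ge\Phi_\K(\eps_1)$ for some $\eps_1>\eps$. Then there is a finite graph $\mathcal B$ with an $\eps'$-DP mechanism $\M_{\mathcal B}$, both independent of the task, such that every task with an $\eps$-DP solution is solved by a pullback $\M_{\mathcal B}\circ g$. The morphism $g$ is computable in polynomial time with an NP oracle, and $\Gap_\K(\eps,\eps')$ is in coNP.
\item Suppose $\eps'<\Phi_\K(\eps_0)$ for some $\eps_0<\eps$. Then $\Gap_\K(\eps,\eps')$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

Since $\Phi_\K$ is nondecreasing, it is continuous at all but countably many $\eps$. At those $\eps$ the two cases cover every $\eps'\ne\Phi_\K(\eps)$.

\begin{proof}
For the second claim, take a finite graph $Y$ with targets $K_y$ that has an $\eps_0$-consistent family but no $\eps'$-DP solution. Apply Theorem~\ref{thm:transfer} to the convex hulls. Give $d$ the target $K_{\ell(d)}$, where $K_*=\Delta_\tau$. This task has an $\eps$-DP solution if $w\in L$. If $w\notin L$, an $\eps'$-DP solution would average to one on $Y$, because targets are convex. Membership is Lemma~\ref{lem:upper}.

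For the first claim, choose $\theta>0$ with $\eps_2=\eps+2\theta<\eps_1$, and an integer $R\ge1$ with $e^{\eps_2}+1/(R\tau)\le e^{\eps_1}$. In each $K\in\K$, fix a finite subset $S^K$ such that every point of $K$ is $\theta$-close to a point of $S^K$. Put $S_0(d)=S^{f(d)}$. Let $S_{j+1}(d)$ consist of those $p\in S_j(d)$ that have an $\eps_2$-close point in $S_j(d')$ for every $d'\sim d$. If the task has an $\eps$-DP solution, rounding it shows that no $S_R(d)$ is empty.

The vertices of $\mathcal B$ are the tuples $(K,S_0,\dots,S_R)$ with $S^K=S_0\supseteq\dots\supseteq S_R\ne\emptyset$, and such a vertex has target $K$. Two vertices are adjacent if, for all $j<R$, every point in the set $S_{j+1}$ of either one is $\eps_2$-close to a point in the set $S_j$ of the other. If no $S_R(d)$ is empty, then $g(d)=(f(d),S_0(d),\dots,S_R(d))$ is a morphism that preserves targets.

Give each vertex of $\mathcal B$ the set of averages $p=(p_1+\dots+p_R)/R$ with $p_j\in S_j$. This set lies in $K$. Given such a $p$ and an adjacent vertex with sets $S'_j$, choose $p'_{j-1}\in S'_{j-1}$ that is $\eps_2$-close to $p_j$ for $2\le j\le R$, and any $p'_R\in S'_R$. Their average $p'$ satisfies $p\le e^{\eps_2}p'+1/R\le e^{\eps_1}p'$ entrywise, and likewise with $p$ and $p'$ exchanged. So the family is $\eps_1$-consistent. By the definition of $\Phi_\K$, the graph $\mathcal B$ has an $\eps'$-DP solution $\M_{\mathcal B}$.

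By induction on $j\le R$, the statement $p\notin S_j(d)$ has a witness consisting of constantly many datasets. So $g$ is computable with an NP oracle. The condition that no $S_R(d)$ is empty is in coNP, and it decides $\Gap_\K(\eps,\eps')$.
\end{proof}

We next show that the gap is unbounded for the simplest accuracy requirement. Each dataset has a nonempty set of \emph{acceptable} colors, namely an initial segment of its rainbow. A mechanism has \emph{success} $\beta$ if on every dataset it outputs an acceptable color with probability at least $\beta$.

\begin{theorem}\label{thm:any}
For all $0<\eps<\eps'$ and rational $0<\beta<1/2$, there are constants $k$, $N$ and $\delta>0$ for which the following problem is PSPACE-complete. Given a circuit that computes the acceptable colors of each dataset in $\Sigma^N$, distinguish between two cases:
\begin{enumerate}
\item some $\eps$-DP mechanism has success $1-\beta$;
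\item no $(\eps',\delta)$-DP mechanism has success $\beta$.
\end{enumerate}
For fixed $\eps'$ and $\beta$ one can take $k=O(1/\eps)$. Thus the factor $\eps'/\eps$ grows linearly in the number of colors.
\end{theorem}

\begin{proof}
Let $c=\lceil3e^{\eps'}/\beta\rceil$, $R=\lceil4c/(\beta\eps)\rceil$, $t=\lceil2R/\beta\rceil$ and $\delta=\beta/(3t)$. Let $Y=[c]^t$, with neighbors differing in one coordinate. The $k=ct$ colors are the pairs $(i,a)\in[t]\times[c]$. The colors acceptable at $y$ are the pairs $(i,y_i)$.

To a walk $y^1,\dots,y^R$ in $Y$, associate the distribution
\[
p(i,a)=\frac1t\left[\Big(1-\frac\beta2\Big)\frac{|\{j:y^j_i=a\}|}R+\frac\beta{2c}\right].
\]
Let $A_y$ be the convex hull of these distributions over walks with $y^1=y$. Each $y^j$ differs from $y$ in fewer than $R$ coordinates. So the acceptable colors have mass at least $(1-\beta/2)(1-R/t)\ge1-\beta$. For $y'\sim y$, passing to the walk $y',y^1,\dots,y^{R-1}$ changes each entry by a factor of at most $1+2c/(\beta R)$. So the family is $(\eps/2)$-consistent.

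Now let $\M$ be $(\eps',\delta)$-DP on $Y$. Take $y$ uniform, and obtain $y'$ by resampling coordinate $i$. Then $y_i$ is uniform and independent of $y'$, so
\[
\E\,\M(y)(i,y_i)\le\frac{e^{\eps'}}c\,\E\sum_a\M(y')(i,a)+\delta .
\]
Summing over $i$, the average probability of an acceptable color is at most $e^{\eps'}/c+t\delta<\beta$.

Apply Theorem~\ref{thm:transfer}. Give $d$ the acceptable colors of $\ell(d)$, and all colors if $\ell(d)=*$. This proves hardness. For membership, mixing a mechanism of the first case with the uniform distribution gives an $\eps$-DP mechanism with success $\beta$ and values in $\Delta_\tau$, where $\tau=(1-2\beta)/k$. So Lemma~\ref{lem:upper} applies.
\end{proof}

The obstacle concerns running a mechanism as well as finding one. In the next statement, take $e^{\eps'}$ rational.

\begin{corollary}
Let $O$ be an oracle. Suppose every instance in the first case of Theorem~\ref{thm:any} has an $(\eps',\delta/2)$-DP mechanism with success $2\beta$ that is sampled by a polynomial-size circuit with $O$-gates. Then $\PS\subseteq\mathrm{NP}^{\mathrm{NP}^O}$.
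\end{corollary}

\begin{proof}
By Hoeffding's inequality and a union bound, polynomially many fixed random seeds reproduce the output distribution on every dataset, up to any constant in total variation. So some deterministic circuit of polynomial size with $O$-gates prints the probabilities of an $(\eps',\delta)$-DP mechanism with success $\beta$. In the second case no such circuit exists. Guess the circuit and check all neighboring pairs.
\end{proof}

An NP oracle would thus collapse PSPACE to the polynomial hierarchy, and a counting oracle would collapse it to the counting hierarchy. This applies, for example, to the exponential mechanism with any score that such oracles compute in polynomial time.

\section{Optimal Extensions for $k$-Colored Rainbows}
Let $\mathcal H$ be a nonempty subset of a finite connected graph $\mathcal D$. Prescribe a distribution $m_h$ with positive entries at each $h\in\mathcal H$. An \emph{extension} is a mechanism that takes these values on $\mathcal H$. We assume no homogeneity, and $\mathcal H$ may be any subset, as in \cite{BCSZ}. Following that work, consider the envelope
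\[
u(d)_v=\min_{h\in\mathcal H}e^{\eps\dist(d,h)}m_{h,v}.
\]
Every $\eps$-DP extension lies below $u$. So if one exists, then
\begin{equation}\label{eq:nec}
u(h)=m_h\ \text{ on }\mathcal H,\qquad\textstyle\sum_vu(d)_v\ge1\ \text{ on }\mathcal D .
\end{equation}

Dividing $u$ by its sum gives the factor $2$ of \cite{BCSZ}, which needs only the first half of \eqref{eq:nec}. We use both halves and normalize differently. For a positive vector $u$ with sum at least $1$, put
\[
\hat u_v=\min\Big\{u_v,\ \max\Big\{\tfrac12,\ 1-\textstyle\sum_{j\ne v}u_j\Big\}\Big\}.
\]
If $\sum_{j\ne i}u_j<1/2$ for some $i$, then only coordinate $i$ can change, and $\hat u$ has sum $1$. Otherwise $\hat u=\min\{u,1/2\}$, and its sum is at least $1$, whether none, one or several coordinates are lowered.

The function $\varphi(z)=\ln z-2z$ increases on $(0,1/2]$. Let $\psi_0$ be the identity. For $t>0$ and $z\in(0,1/2]$, define $\psi_t(z)\in(0,1/2)$ by
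\[
\varphi(\psi_t(z))=\varphi(z)-t .
\]
This is a value of the Lambert function, after rescaling. Define $\Pi(u)=\psi_t(\hat u)$ entrywise, where $t=0$ if $\hat u$ has sum $1$, and otherwise $t>0$ is the unique value that makes the sum $1$. Note that $\Pi(u)=u$ if $u$ has sum $1$.

The choice of $\varphi$ comes from the linear theory. The flow $\psi_t$ moves $\ln p_v$ at speed $1/(1-2p_v)$. This is the direction of the minimal projection of $\ell_\infty^k$ onto the hyperplane with normal $p$, found by Blatter and Cheney \cite{BC}, whose norm is at most $2-2/k$.

\begin{theorem}\label{thm:closed}
For every $\eps>0$ and $k\ge2$, if \eqref{eq:nec} holds, then $\M(d)=\Pi(u(d))$ is a $(2-2/k)\eps$-DP extension.
\end{theorem}

\begin{proof}
Clearly $\M$ is an extension, and neighbors have $\eps$-close envelopes $u,u'$. The map $z\mapsto\max\{1/2,1-z\}$ does not increase ratios, so $\hat u$ and $\hat u'$ are $\eps$-close. The map $\psi_t$ does not increase ratios either, since for $t>0$
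\[
\frac{d\ln\psi_t(z)}{d\ln z}=\frac{1-2z}{1-2\psi_t(z)}\in[0,1].
\]
Write $p=\Pi(u)=\psi_t(\hat u)$ and $p'=\Pi(u')=\psi_{t'}(\hat u')$, where we may assume $t\le t'$. Then $p$ is $\eps$-close to $q=\psi_t(\hat u')$. If $t=t'$ we are done. Otherwise $k\ge3$, all entries of $q$ are at most $1/2$, and $p'=\psi_{t'-t}(q)\le q\le e^\eps p$. It remains to bound $p_i/p'_i$ for a color $i$ with $p'_i<e^{-\eps}p_i$.

Move from $p'$ to $q$ along the path $q(s)$ given by $\varphi(q_v(s))=\varphi(p'_v)+s$, for $0\le s\le t'-t$. Put $x=q_i(s)$ and $Q=\sum_{j\ne i}q_j(s)$. At some $s_0>0$ we have $x=e^{-\eps}p_i$. There $Q\le e^\eps(1-p_i)$, so $xQ\le p_i(1-p_i)$. For $s\le s_0$, define $b\in(0,1/2]$ by
\[
b(1-b)=xQ .
\]
Then $b(0)=x(0)=p'_i$ and $b(s_0)\le p_i$. Since $Q\ge1-x$, we have $b\ge x$, and hence $Q\ge1-b$.

Let $c=(1-b)/(k-1)$. In the following, $0<s<s_0$, and a prime on a logarithm denotes the derivative in $s$. We have $(\ln x)'=1/(1-2x)\le1/(1-2b)$. The function $z/(1-2z)$ is convex on $(0,1/2)$, so
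\[
(\ln Q)'\ge\frac1{1-2Q/(k-1)}\ge\frac1{1-2c}\ge\frac{1-2b}{1-2c}(\ln x)'.
\]
Differentiating the definition of $b$ gives $\frac{1-2b}{1-b}(\ln b)'=(\ln x)'+(\ln Q)'$. Therefore
\begin{align*}
\frac{(\ln b)'}{(\ln x)'}&\ge\frac{1-b}{1-2b}+\frac{1-b}{1-2c}\\
&=1+\frac b{1-2b}+\frac{(k-1)c}{1-2c}\ \ge\ 1+\frac k{k-2}.
\end{align*}
The last step uses convexity again, with $b+(k-1)c=1$. Integrating up to $s_0$ gives
\[
\ln\frac{p_i}{p'_i}\ \ge\ \frac{2k-2}{k-2}\Big(\ln\frac{p_i}{p'_i}-\eps\Big).
\]
This rearranges to $\ln(p_i/p'_i)\le(2-2/k)\eps$.
\end{proof}

For $k=2$ nothing is lost, in agreement with \cite{DMS,TESDM}. Extension problems are the tasks whose targets are single points or all of $\Delta$. For these, evaluating $\M(d)$ needs only the distance from $d$ to the nearest dataset with each prescribed value, which an NP oracle provides. We now show that the factor cannot be improved.

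\begin{theorem}\label{thm:sharp}
Let $k\ge3$ and $1<\lambda<2-2/k$. For every sufficiently small $\eps>0$, there is a family $\K$, consisting of $\Delta$ and finitely many single points with positive entries, for which $\Gap_\K(\eps,\lambda\eps)$ is PSPACE-complete.
\end{theorem}

\begin{proof}
We first work in the hyperplane $\mathcal Z=\{\xi\in\mathbb R^k:\sum_v\xi_v=0\}$ with the maximum norm. Let $W=3k$ and let $n$ be a large integer. The graph $Y$ has as vertices the histograms $a\in\mathbb Z_{\ge0}^k$ with sum $n+1$ and the histograms $b$ with sum $n$. Its edges are $b\sim b+\mathbf e_i$, where $\mathbf e_i$ is a unit vector. In addition, each $a$ has a pendant path $a=a^W\sim a^{W-1}\sim\dots\sim a^0$. Put
\[
x(a)=2a-\tfrac{2(n+1)}k\mathbf1,\qquad x(b)=2b+\mathbf1-\tfrac{2(n+1)}k\mathbf1 .
\]
These vectors have sums $0$ and $k-2$, and $x(b+\mathbf e_i)-x(b)=2\mathbf e_i-\mathbf1$ has norm $1$. Let $C(x,j)=(x+[-j,j]^k)\cap\mathcal Z$. Assign $C(x(b),W)$ to $b$ and $C(x(a),j)$ to $a^j$.

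\emph{Consistency.} We claim that each point of one of these sets is within distance $1$ of each adjacent set. On the pendant paths this follows by scaling about $x(a)$. For the other edges, let $x,x'$ be the two centers and let $\xi\in C(x,W)$. Consider the nonempty intervals
\[
I_v=[\xi_v-1,\xi_v+1]\cap[x'_v-W,x'_v+W].
\]
The lower end of $I_v$ is at most $\xi_v+1$. It equals $\xi_v-1$ unless $\xi_v-x_v<2-W$. This exception holds for at most $k/2$ coordinates, since otherwise
\[
-k\le\textstyle\sum_v(\xi_v-x_v)<2k-W=-k .
\]
So the lower ends sum to at most $0$. Symmetrically, the upper ends sum to at least $0$. Hence $\prod_vI_v$ meets $\mathcal Z$, which proves the claim.

\emph{No good extension.} Let $\xi:Y\to\mathcal Z$ satisfy $\xi(a^0)=x(a)$ and change by at most $\Lambda$ along each edge. Then $\zeta(a)=\xi(a)-x(a)$ lies in $\mathcal Z$ and has norm at most $\Lambda W$. Let $M$ be the number of histograms $b$. For each $i$, exactly $M(k-1)/(n+1)$ histograms $a$ have $a_i=0$. Since $\sum_ix(b+\mathbf e_i)_i=2k-2$, we get
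\begin{align*}
kM\Lambda&\ge\sum_b\sum_i\big(\xi(b+\mathbf e_i)_i-\xi(b)_i\big)\\
&=(2k-2)M-\sum_a\sum_{i:\,a_i=0}\zeta(a)_i .
\end{align*}
Hence
\begin{equation}\label{eq:Lambda}
\Lambda\ge\Lambda_0:=\frac{2-2/k}{1+W(k-1)/(n+1)}.
\end{equation}
Fix $n$ with $\Lambda_0>\lambda$, and then $\kappa\in(0,1)$ with $\lambda/\kappa<\Lambda_0$.

\emph{Passing to distributions.} Map $\xi$ to $(\mathbf1+\theta\xi)/k$, where $\theta=\kappa\eps+O(\eps^2)$ is rational. The graph and the sets above do not depend on $\eps$. So as $\eps\to0$, their images lie in $\Delta_{1/(2k)}$ and form an $\eps_0$-consistent family with $\eps_0=(\kappa+O(\eps))\eps<\eps$. Prescribe the image of $x(a)$ at $a^0$. Since $Y$ is connected, a $\lambda\eps$-DP extension would have all entries $(1+O(\eps))/k$. Its preimage would then have $\Lambda\le\lambda/\kappa+O(\eps)$, which contradicts \eqref{eq:Lambda} for small $\eps$.

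Apply Theorem~\ref{thm:transfer}. Give $d$ the value prescribed at $\ell(d)$ if there is one, and the target $\Delta$ otherwise. This proves hardness.

For membership, fix $\eps''\in(\eps,\lambda\eps)$. Take an $\eps$-DP extension and mix in the uniform distribution, with a small constant weight, at the unprescribed datasets. Two unprescribed neighbors remain $\eps$-close. Next to a prescribed dataset, all entries are bounded below by a constant, so such a pair remains $\eps''$-close. The result is an $\eps''$-DP extension with values in a fixed $\Delta_\tau$, and Lemma~\ref{lem:upper} applies.
\end{proof}

Thus $2-2/k$ is the best factor that holds for all $\eps$. We have not determined the best factor for each fixed $\eps$ separately.

\section{Three Color Examples}
\begin{example}
Let $e^\eps=2$, and let $d$ be adjacent to two datasets with prescribed values $(0.2,0.1,0.7)$ and $(0.4,0.1,0.5)$. These are the non-homogeneous values used in \cite{Gu}. Then $u(d)=(0.4,0.2,1)$ and $\hat u=(0.4,0.2,0.5)$. Solving for $t$ gives $t\approx0.012$ and $\M(d)\approx(0.378,0.196,0.426)$. Most of the excess is removed from the color whose probability is near $1/2$, and the rare color barely moves.
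\end{example}

\begin{example}
Let $k=3$ and $n=999$ in the proof of Theorem~\ref{thm:sharp}, so that the histograms are tallies of votes among three choices. Then $W=9$, and \eqref{eq:Lambda} gives $\Lambda_0>1.3$. For small $\eps$, it is therefore PSPACE-complete to distinguish three-color conditions with an $\eps$-DP extension from those with no $1.3\eps$-DP extension. With $4/3$ in place of $1.3$, condition \eqref{eq:nec} decides the problem and Theorem~\ref{thm:closed} writes down the mechanism.
\end{example}

\end{document}
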